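\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NG}{\mathcal{N}_G(p^1)}
\newcommand{\NV}{\mathcal{N}_V(p^1)}

\begin{document}

\title{\LARGE{A Short Proof of the Dominance Test for\\
Energy-Based Voronoi Partitions in Constant Flows}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vehicles in a constant planar flow can share a region according to the
energy each needs to reach a point. Ru and Mart\'inez gave a test that
decides when one vehicle makes another irrelevant to the Voronoi cell of a
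third, and proved it by a case analysis of hyperbolas and their asymptotes.
We give a short proof by using the energy as a coordinate. The hyperbolas
become straight lines, and the test compares their slopes and intercepts.
The test as originally stated needs a correction when the vehicle being
tested lies directly downstream of the one whose cell is computed; we settle
this case as well. When no vehicle lies directly upstream or downstream of
that one, the same argument yields the upper bound of Ru and Mart\'inez on
its Voronoi neighbors. Finally, for independent uniform positions in a
flow-aligned square centered at that vehicle, we show that the expected size
of the upper bound is less than $4\ln 3$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A vehicle in a river can drift downstream for free, but it drains its
battery to move in any other direction. When a group of vehicles shares
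monitoring tasks, it is therefore natural to give each location to the
vehicle that reaches it with the least energy. Ru and
Mart\'inez~\cite{RM} introduced the resulting Voronoi partition for a
constant flow. Their main theorem~\cite[Theorem~2]{RM} characterizes, by two
inequalities, when a generator $p^2$ \emph{dominates} a generator $p^3$,
meaning that $p^3$ removes nothing from the cell of a fixed generator $p^1$
that $p^2$ has not already removed. Their upper bound on the Voronoi
neighbors of $p^1$ and their algorithms rest on this test.

In this paper, we derive the test from one identity. Place $p^1$ at the
origin, let the flow point along the $x$ axis, and describe a point
$p=(x,y)$ by $y$ and by $s=\|p\|-x$, which is proportional to the energy
needed to reach $p$ from $p^1$. Against a generator $(a,b)$ with $b>0$, the
region kept by $p^1$ is then
\[
y\le \frac b2+\frac ab\,s .
\]
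One line lies below another on $s>0$ exactly when neither its intercept nor
its slope is larger. These are the two inequalities of the test.

Voronoi partitions in flows have been studied for the traveling time, for
example in~\cite{BT}. For linear systems with a fixed final time, the
minimum energy gives polyhedral cells~\cite{SH}. In~\cite{RM} and here the
final time is free, and the boundaries are hyperbolic. The only earlier
proof of the test known to us is the one in~\cite{RM}. It writes the
hyperbolas in rotated coordinates, computes their asymptotes, encloses the
cells between wedges, and splits each implication into three cases with
further subcases. As noted in~\cite{RM}, the partition is an additively
weighted Voronoi diagram, and the ideas behind our coordinates are classical
for such diagrams. Aurenhammer~\cite{Aur} linearizes them by treating the
distance as an extra coordinate, which relates them to power diagrams one
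dimension higher; Boissonnat and Karavelas~\cite{BK} relate a single cell to
power diagrams and convex hulls of spheres. Moreover, on the cell of $p^1$,
the map $p\mapsto(s,y)$ is the transformation of Fortune~\cite{For} for a
sweep directed upstream. Our observation is that the weights here equal the
$x$ coordinates of the generators, so that $\|p\|$ and $x$ enter only
through their difference and no extra dimension is needed. No result from
these papers is used in our proofs.

We make three contributions. i) We prove the dominance test without
asymptotes, approximations, or cases on the order of the $x$ coordinates
(Theorem~\ref{thm:main}). ii) We determine dominance for all positions of
the generators, which reveals an exception: the statement
of~\cite[Theorem~2]{RM} fails if $p^3$ lies directly downstream of $p^1$.
We prove that statement for every other $p^3$, and we prove it with no
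exception when points of equal energy are left out of the regions being
compared. iii) Assuming, as in~\cite{RM}, that no generator lies directly
upstream of $p^1$, we obtain the upper bound of~\cite[Theorem~3]{RM}, to
which the generators directly downstream must be added
(Theorem~\ref{thm:upper}). We also compute its expected size in the random
model simulated in~\cite{RM} (Proposition~\ref{prop:mean}).

Section~\ref{sec:problem} fixes the definitions, and
Section~\ref{sec:two} straightens the boundary between two generators.
Section~\ref{sec:dominance} presents the dominance test and the upper bound,
whose average size is found in Section~\ref{sec:mean}.
Section~\ref{sec:conclusions} concludes, and the Appendix contains all
proofs.

\section{Problem Formulation}\label{sec:problem}

We use the model of~\cite{RM}. The position $z(t)\in\RR^2$ of a vehicle with
control $U(t)\in\RR^2$ obeys
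\[
\dot z=U+(B,0),
\]
where $B>0$ is the speed of the flow. We write $\|\cdot\|$ for the Euclidean
norm.

\begin{definition}
The energy $J(q,p)$ is the minimum of $\int_0^{t_f}\|U\|^2\,dt$ over all
$t_f\ge0$ and all controls with $z(0)=q$ and $z(t_f)=p$. Given distinct
generators $p^1,\dots,p^n$, $n\ge2$, the cell $V(p^i)$ consists of the
points $p$ with $J(p^i,p)\le J(p^j,p)$ for all $j$.
\end{definition}

The model is invariant under translations and under reflection in the $x$
axis. \emph{Throughout, $p^1$ is the origin}, and we write $p^i=(a_i,b_i)$.
In general coordinates, $a_i=x_{p^i}-x_{p^1}$ and $b_i=y_{p^i}-y_{p^1}$.
Let
\[
R=\{(x,0)\mid x\ge0\}.
\]
A point other than $p^1$ is \emph{directly downstream} if it lies in $R$,
and \emph{directly upstream} if it lies in $-R$. For $q\ne p^1$, put
\begin{align*}
V(p^1|q)&=\{p\mid J(p^1,p)\le J(q,p)\},\\
V_\circ(p^1|q)&=\{p\mid J(p^1,p)< J(q,p)\}.
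\end{align*}

\begin{definition}\label{def:dom}
For $p^2,p^3\ne p^1$, we say that $p^2$ dominates $p^3$, written
$p^2\succ p^3$, if $V(p^1|p^2)\subseteq V(p^1|p^3)$. We write
$p^2\succ_\circ p^3$ if $V_\circ(p^1|p^2)\subseteq V_\circ(p^1|p^3)$.
\end{definition}

The relation $\succ$ is that of~\cite[Definition~4]{RM}, where the inclusion
is written as $V(p^1|p^2)=V(p^1|p^2)\cap V(p^1|p^3)$. The relation
$\succ_\circ$ differs only in its treatment of ties.

\begin{problem}
Decide from the coordinates of $p^2$ and $p^3$ whether $p^2\succ p^3$.
\end{problem}

\section{Energy Metric and Linear Form of the Voronoi Boundary}
\label{sec:two}

We first recall the formula for the energy and then use it to compare two
generators.

\subsection{Energy Metric: Closed Form}

The formula below is~\cite[Proposition~1]{RM}, where it is obtained from the
minimum principle. Completing a square is enough.

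\begin{proposition}\label{prop:energy}
For $q=(a,b)$ and $p=(x,y)$,
\[
J(q,p)=2B\,(\|p-q\|+a-x).
\]
\end{proposition}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\subsection{Two Generators: Energy as a Coordinate}

For $p=(x,y)$ and $q=(a,b)\ne p^1$, define
\[
s=\frac{J(p^1,p)}{2B}=\|p\|-x,\qquad
\Delta_q(p)=\frac{J(q,p)-J(p^1,p)}{2B}=\|p-q\|-\|p\|+a .
\]
Thus $V(p^1|q)=\{\Delta_q\ge0\}$ and $V_\circ(p^1|q)=\{\Delta_q>0\}$. Note
that $s=y=0$ on $R$, and $s>0$ elsewhere.

\begin{lemma}\label{lem:linear}
Every pair $(s,y)$ with $s>0$ comes from exactly one point $p$. If
$q=(a,b)\notin R$, then for every $p\in\RR^2$,
\begin{equation}\label{eq:sign}
\operatorname{sign}\Delta_q(p)=\operatorname{sign}\,(b^2+2as-2by).
\end{equation}
\end{lemma}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

In particular, if $b>0$, then
\begin{equation}\label{eq:line}
V(p^1|q)=\{y\le h_q(s)\},\qquad V_\circ(p^1|q)=\{y<h_q(s)\},\qquad
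h_q(s):=\frac b2+\frac ab\,s .
\end{equation}
The lemma leaves out $q\in R$. In that case
$\Delta_q(p)=\|p-q\|+\|q\|-\|p\|$, so the triangle inequality and its
equality case give
\begin{equation}\label{eq:ray}
V(p^1|q)=\RR^2,\qquad V_\circ(p^1|q)=\RR^2\setminus(q+R).
\end{equation}

\section{Dominance Test and Upper Bound on Voronoi Neighbors}
\label{sec:dominance}

In this section, we solve Problem~1 and then apply the solution to the
neighbors of $p^1$.

\subsection{Characterization of Dominance}

\begin{theorem}\label{thm:main}
Let $p^2,p^3\ne p^1$ with $b_2>0$, and consider the condition
\begin{equation}\label{eq:test}
b_3\ge b_2\quad\text{and}\quad a_2b_3\le a_3b_2 .
\end{equation}
\begin{itemize}
\item[(a)] $p^2\succ p^3$ iff \eqref{eq:test} holds or $p^3\in R$.
\item[(b)] $p^2\succ_\circ p^3$ iff \eqref{eq:test} holds.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
See the Appendix.
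\end{IEEEproof}

\begin{remark}
Condition \eqref{eq:test} is exactly that of~\cite[Theorem~2]{RM}, where the
alternative $p^3\in R$ is missing. It cannot be omitted under the definition
given there. For $p^2=(0,1)$ and $p^3=(1,0)$, we have $V(p^1|p^3)=\RR^2$,
so $p^2\succ p^3$ although $b_3<b_2$. Part~(b) shows that the exception is
caused by ties alone. \hfill$\diamondsuit$
\end{remark}

The other positions of $p^2$ are covered next.

\begin{corollary}\label{cor:rest}
Let $p^2,p^3\ne p^1$.
\begin{itemize}
\item[(a)] If $b_2<0$, Theorem~\ref{thm:main} holds with both inequalities
in \eqref{eq:test} reversed.
\item[(b)] If $p^2$ is directly upstream, then $p^2\succ p^3$ and
$p^2\succ_\circ p^3$.
\item[(c)] If $p^2$ is directly downstream, then $p^2\succ p^3$ iff
$p^3\in R$, and $p^2\succ_\circ p^3$ iff $p^3\in p^2+R$.
\end{itemize}
\end{corollary}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

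For $p^3\notin R$, these statements about $\succ$ agree
with~\cite[Corollary~1 and Proposition~4]{RM}. For $p^3\in R$, they correct
them.

\subsection{Upper Bound on the Neighbors}

Let $\PP=\{p^2,\dots,p^n\}$. Following~\cite{RM}, we let $\NV$ be the set of
Voronoi neighbors of $p^1$, namely those $q\in\PP$ for which
$V(p^1)\cap V(q)$ has more than one point. We let $\NG$ be the set of points
of $\PP$ that no other point of $\PP$ dominates. The following assumption is
also taken from~\cite{RM}; without it, $V(p^1)$ collapses to $R$.

\begin{assumption}\label{ass}
No point of $\PP$ is directly upstream.
\end{assumption}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, if $q\in\PP\setminus R$ is not in $\NG$, then
$V(p^1)\cap V(q)=\emptyset$. Consequently,
\[
\NV\subseteq\NG\cup(\PP\cap R),
\]
and $\NV\subseteq\NG$ if no generator is directly downstream. Every point of
$\PP\cap R$ belongs to $\NV$.
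\end{theorem}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{example}
The set $\PP=\{(1,0),(2,0)\}$ satisfies Assumption~\ref{ass}. Both of its
points are Voronoi neighbors of $p^1$, yet the first dominates the second in
either sense of Definition~\ref{def:dom}. Hence the term $\PP\cap R$, which
is absent from~\cite[Theorem~3]{RM}, is needed. \hfill$\diamondsuit$
\end{example}

\section{Average Size of the Upper Bound}\label{sec:mean}

In the simulations of~\cite[Section~VII]{RM}, with generators drawn
uniformly from a square, the average size of $\NG$ stays below $4.5$.
Although it is not needed above, we record that Theorem~\ref{thm:main} and
the usual computation for maxima of random point sets~\cite{BNS} give the
exact value.

\begin{proposition}\label{prop:mean}
If $\PP$ consists of $m\ge1$ independent uniform points of $[-1,1]^2$, then
\[
\mathbb{E}\,|\NG|=4\int_1^3\frac{1-(1-t/8)^m}{t}\,dt .
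\]
This quantity increases to $4\ln3\approx4.394$ as $m\to\infty$.
\end{proposition}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}

In the coordinates $(s,y)$, each generator off the flow line through $p^1$
bounds the cell of $p^1$ by a straight line. The dominance test of Ru and
Mart\'inez compares the coefficients of two such lines, and their upper
bound follows because a dominated line never reaches the cell. Both results
need a correction for generators directly downstream of $p^1$.

The argument depends on the weights being exactly the $x$ coordinates of the
generators. It would be interesting to know whether comparable coordinates
exist for the extensions proposed in~\cite{RM}, such as bounded traveling
times or piecewise constant flows.

\appendix

\noindent\textbf{Proof of Proposition~\ref{prop:energy}.}
Write $z=(z_1,z_2)$. Along any trajectory,
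\[
\|U\|^2=\|\dot z-(B,0)\|^2
=(\|\dot z\|-B)^2+2B(\|\dot z\|-\dot z_1).
\]
Integrating shows that the energy is at least $2B(\|p-q\|-(x-a))$. Moving
along the segment from $q$ to $p$ with $\|\dot z\|=B$ attains this value.
\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:linear}.}
For $s>0$, the equation $\sqrt{x^2+y^2}=x+s$ has the unique solution
$x=(y^2-s^2)/(2s)$. Next, for any $p$,
\[
\Delta_q(p)\,\bigl(\|p-q\|+\|p\|-a\bigr)
=\|p-q\|^2-(\|p\|-a)^2=b^2+2as-2by .
\]
The factor in parentheses on the left is at least $\|q\|-a$, which is
positive because $q\notin R$. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
If $p^3\in R$, then \eqref{eq:test} fails and $p^2\succ p^3$ by
\eqref{eq:ray}. The point $p^3$ itself, at which $s=y=0$, lies in
$V_\circ(p^1|p^2)$ by \eqref{eq:line} but not in $V_\circ(p^1|p^3)$ by
\eqref{eq:ray}. So (a) and (b) hold in this case.

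Now let $p^3\notin R$. We show that both relations are equivalent to
\eqref{eq:test}. That condition says precisely that $b_3>0$ and that the
intercept and slope of $h_{p^2}$ are at most those of $h_{p^3}$.

\textbf{(If part)} By \eqref{eq:test}, $h_{p^2}\le h_{p^3}$ on $s\ge0$.
Both inclusions follow from \eqref{eq:line}.

\textbf{(Only if part)} By Lemma~\ref{lem:linear}, either inclusion implies
\[
b_3^2+2a_3s-2b_3y\ge0\qquad\text{whenever } s>0\text{ and }y<h_{p^2}(s).
\]
Letting $y\to-\infty$ gives $b_3\ge0$. If $b_3=0$, the inequality gives
$a_3\ge0$, contrary to $p^3\notin R$. So $b_3>0$, and the display says that
$h_{p^2}(s)\le h_{p^3}(s)$ for all $s>0$. Letting $s\to0$ compares the
intercepts, and letting $s\to\infty$ compares the slopes. This is
\eqref{eq:test}. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:rest}.}
(a) Reflect in the $x$ axis.

(b) By \eqref{eq:sign}, $V(p^1|p^2)=R$ and $V_\circ(p^1|p^2)=\emptyset$.
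Also $R\subseteq V(p^1|p^3)$, since $J(p^1,\cdot)$ vanishes on $R$.

(c) Apply \eqref{eq:ray} to $p^2$, and note that
$\Delta_{p^3}(p^3)=a_3-\|p^3\|\le0$, with equality only if $p^3\in R$.
Hence $p^2\succ p^3$ forces $p^3\in R$, and $p^2\succ_\circ p^3$ forces
$p^3\in p^2+R$. The converses follow from \eqref{eq:ray} applied to $p^3$.
\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
Let $q\in\PP\setminus R$ be dominated by another generator $q'\in\PP$. By
Assumption~\ref{ass} and Corollary~\ref{cor:rest}(c), $q'$ is off the $x$
axis, and after a reflection we may take it above the axis. By
Theorem~\ref{thm:main}, $q$ is also above the axis, and both coefficients of
$h_q-h_{q'}$ are nonnegative. They are not both zero, because $q\ne q'$.
Thus $h_q(s)>h_{q'}(s)$ for all $s>0$.

A point $p\in V(p^1)\cap V(q)$ would satisfy $\Delta_q(p)=0$, that is,
$y=h_q(s)$. Since $h_q(0)>0$, this excludes $s=y=0$. Hence $s>0$ and
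$y>h_{q'}(s)$, which contradicts $p\in V(p^1)\subseteq V(p^1|q')$.

Finally, if $q\in\PP\cap R$, then $J(p^1,\cdot)$ and $J(q,\cdot)$ both
vanish on the ray $q+R$, so both cells contain this ray.
\hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:mean}.}
Almost surely the generators are distinct and off the $x$ axis. Fix $(a,b)$
in the square with $b>0$. By Theorem~\ref{thm:main} and
Corollary~\ref{cor:rest}(a), the points $(u,v)$ of the square with $v\ne0$
that dominate it form the trapezoid $0<v\le b$, $-1\le u\le av/b$. Its area
is $b(2+a)/2$, so a uniform point falls in it with probability $b(2+a)/8$.
By linearity of expectation and symmetry in the $x$ axis,
\[
\mathbb{E}\,|\NG|
=\frac{2m}{4}\int_{-1}^1\!\int_0^1
\Bigl(1-\frac{b(2+a)}8\Bigr)^{m-1}db\,da .
\]
Integrating in $b$ and setting $t=2+a$ gives the formula. Its integrand
increases to $1/t$ as $m\to\infty$. \hfill$\blacksquare$

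\end{document}
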